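# The Cost of Learning Output Strictly Local Functions without Minimal Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the learning of $k$-Output Strictly Local (OSL) functions $\Sigma^*\to\Delta^*$ from positive data depends on the minimal strings that reach the states of the target. Chandlee, Eyraud and Heinz (2015) expected that this dependence could be relaxed. For total functions, arbitrary access strings do suffice. For the full class, which includes partial functions, we prove three limits. Seeds with access strings up to $s$ symbols too long and continuations of length $d\ge2$ determine their targets, over all alphabets, if and only if $d\ge s+2$. For $s=1$, $d=k=2$ and unbounded alphabets, even seeds that determine their targets cannot be decoded in polynomial time unless NP = RP. Finally, a learner that must find the domain as well as the outputs, but cannot trust the data on minimal strings, needs $|\Sigma|^{\Theta(N)}$ examples in the worst case, where $N=|\Delta|^{k-1}$ and $|\Sigma|,|\Delta|,k\ge2$. With reliable data, $O(|\Sigma|N)$ examples suffice.

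## 1 Introduction

The state of a $k$-OSL transducer consists of the last $k-1$ symbols it has written. Chandlee et al. (2015), henceforth CEH, use these machines to model iterative spreading in phonology. Their algorithm OSLFIA identifies every $k$-OSL function, total or partial, from a *seed*. A seed takes the minimal string reaching each state and exhibits all of its continuations by two symbols. After their Lemma 8, CEH state their belief that the seed and the algorithm can be modified so as to relax minimality, and they leave the question open.

The suggestion has two natural readings, and we answer both. On the first, the seed may use longer access strings.

* Each extra symbol of length costs exactly one extra symbol of continuation (Theorem 1). In particular, if CEH's access strings may be one symbol too long, two partial 2-OSL functions with conflicting outputs share a seed. No learner can then succeed.
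* If the domain is known, as it is for total functions, access strings of any length suffice (Theorem 2).
* If the domain is unknown and the alphabets are part of the input, a promise that the seed is unambiguous does not give polynomial-time learning, unless NP = RP (Theorem 3).

On the second reading, the learner may ask for any examples it likes, but may not rely on the data for minimal strings. It is excused from errors on those strings. Identifying partial functions then takes exponentially many examples. If instead all inputs shorter than $L$ are withheld, where $L<|\Delta|^{k-1}$, it takes at least $|\Sigma|^L$ examples. Both bounds come with corresponding upper bounds (Theorem 4).

Section 2 reviews related work and section 3 fixes notation. Section 4 defines relaxed seeds, and section 5 builds the transducers used in the lower bounds. The learning results are in section 6. Sections 7 to 9 discuss their interpretation and what remains open.

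## 2 Background and related work

Input and Output Strictly Local functions originate with Chandlee (2014) and Chandlee et al. (2014). For an Input Strictly Local function, the state reached by an input is known before any data arrive. The same is true of the classes learned by Jardine et al. (2014). An OSL learner sees only complete outputs, and must work out how much of an output had been written at each point. Our lower bounds hide information in this timing.

Burness and McMullin (2019, 2021) extend OSL learning to tiers. For total functions, they recover the timing at prefixes whose one-symbol continuations are all attested. Theorem 2 is a short application of that idea, included to locate the boundary. The use of domain information in transducer learning goes back to Oncina and Varó (1996).

The closest lower bound we know is that of Papazov and Flammarion (2025). They show that Mealy machines lack polynomial characteristic sets when the inputs come from an arbitrary restricted source. Theorem 4 concerns the OSL class and sets aside only one string per state, or only the strings below a known length.

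We also borrow two standard ideas. One is to confuse a learner with the union of two characteristic samples (de la Higuera, 1997; compare Angluin, 1980). The other is the combination lock of Moore (1956). In conformance testing, locks show that extra *states* must be paid for with longer continuations (Vasilevskii, 1973; see also Chow, 1978; Vaandrager and Melse, 2025). Theorem 1 has a similar form, but its parameter is the excess *length of the access strings*, and its two competing machines have the same number of states.

## 3 Preliminaries

The empty string is $\lambda$, and $\ltimes\notin\Sigma$ marks the end of an input. We write $\mathtt{lcp}$ for longest common prefix and $u^{-1}w$ for $w$ with its prefix $u$ removed. $\mathtt{Suff}^n(w)$ is the suffix of $w$ of length $\min(n,|w|)$.

Functions may be partial, have nonempty domains, and are identified with their graphs. For a prefix $w$ of a string in the domain of $f$, let
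$$f^p(w)=\mathtt{lcp}\{f(wx)\mid f(wx)\text{ is defined}\},$$
and let $f^p(x\ltimes)=f(x)$.

**Definition 1 ($k$-OSL transducer).** *A $k$-OSL transducer has states $Q\subseteq\Delta^{\le k-1}$, an initial output $u_0\in\Delta^*$, and transitions $(q,\sigma,u)\in Q\times(\Sigma\cup\{\ltimes\})\times\Delta^*$, at most one for each $q$ and $\sigma$. Its value $f(x)$ is $u_0$ followed by the outputs along the path for $x\ltimes$, if that path exists. We require:*

1. *The start state is $\mathtt{Suff}^{k-1}(u_0)$. A transition $(q,\sigma,u)$ halts if $\sigma=\ltimes$, and otherwise leads to $\mathtt{Suff}^{k-1}(qu)$.*
2. *Every state is reachable and has a halting path.*
3. *(Onwardness.) The output written after reading $w$ is $f^p(w)$.*

This is CEH's Definition 7, with the delimiter states left implicit and useless states removed. By their Lemma 4 and Theorem 3, these machines compute exactly the $k$-OSL functions. Since $w$ reaches $\mathtt{Suff}^{k-1}(f^p(w))$, the transducer is determined by $f$ and $k$.

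A *fork* at $q$ is either the single transition $(q,\ltimes,\lambda)$, or two transitions from $q$ whose outputs are nonempty and begin with different symbols.

**Lemma 1.** *A machine satisfying conditions 1 and 2 is onward iff every state has a fork.*

*Proof.* Onwardness says that, at every state $q$, the outputs of the halting paths from $q$ have $\mathtt{lcp}$ equal to $\lambda$. A fork ensures this.

Conversely, suppose this $\mathtt{lcp}$ is $\lambda$. By condition 1, a non-halting transition that writes $\lambda$ is a loop. If some halting path from $q$ writes $\lambda$, it therefore ends with $(q,\ltimes,\lambda)$. Otherwise two halting paths write different first symbols. Each stays at $q$ until its first nonempty output, and the two transitions writing those outputs form a fork. □

## 4 Seeds and minimal strings

The *depth* of a state is the length of a shortest string reaching it. Its *minimal string* is the alphabetically first such string. $\mathtt{Min}(f)$ is the set of minimal strings of the transducer for $f$.

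A *sample* for $f$ is a finite set $S\subseteq f$. A pair $(x,y)$ *covers* $w$ if $w$ is a prefix of $x\ltimes$, and $S$ covers $w$ if one of its pairs does. In that case $S^p(w)$ is the $\mathtt{lcp}$ of the outputs of the pairs covering $w$.

We say that $S$ *pins* $w\in\Sigma^*$ if it covers $w\tau$ for each input symbol $\tau$ of some fork at the state reached by $w$. It pins $w\ltimes$ if it covers $w\ltimes$. Pinning a string takes at most two pairs.

**Lemma 2.** *If a sample $S$ for $f$ pins $w$, then $S^p(w)=f^p(w)$.*

*Proof.* Every pair covering $w$ has an output beginning with $f^p(w)$. Either one of these outputs ends there, or two of them continue with different symbols. □

**Definition 2 (relaxed seed).** *Let $0\le s\le\infty$ and $d\ge2$. A sample $S$ for a $k$-OSL function $f$ is an $(s,d)$-seed for $f$ if each state $q$ is reached by an* access string *$w_q$ such that:*

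1. *$|w_q|\le\mathrm{depth}(q)+s$, and the access string of the start state is $\lambda$;*
2. *$S$ covers $w_qy$ whenever $y$ labels a path of at most $d$ transitions from $q$.*

Any sample for $f$ that contains a seed is itself a seed. CEH's seeds are the $(0,2)$-seeds whose access strings are minimal. Once the access strings are known, the transducer can be read off a seed.

**Lemma 3.** *Let $S$ be an $(\infty,2)$-seed for $f$, with access strings $w_q$. Then $u_0=S^p(\lambda)$ and $q=\mathtt{Suff}^{k-1}(S^p(w_q))$. The transitions from $q$ are exactly the triples*
$$\big(q,\ \sigma,\ S^p(w_q)^{-1}S^p(w_q\sigma)\big)$$
*for which $S$ covers $w_q\sigma$.*

*Proof.* The sample covers $w_q\sigma$ iff $q$ has a transition on $\sigma$. It pins $w_q$ and every such $w_q\sigma$, so Lemma 2 applies. □

The learner, however, is not told which strings are the access strings.

## 5 Automata constructions

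We begin with a combination lock. While the input follows the combination, the machine writes slightly ahead of schedule, and the size of its lead records its progress.

Let $|\Sigma|,|\Delta|,k\ge2$ and $N=|\Delta|^{k-1}$. There is a string $B\in\Delta^N$ in which every string of length $k-1$ occurs exactly once cyclically (van Aardenne-Ehrenfest and de Bruijn, 1951). Define
$$h(w)=B^{|w|+1}.$$
This total function has a one-state $k$-OSL transducer of size $O(|\Sigma|N)$, counting output symbols.

**Lemma 4.** *Let $1\le L<N$ and $z\in\Sigma^L$. There is a $k$-OSL function $g_z$ such that:*

1. *$g_z$ is undefined on $z\Sigma^*$;*
2. *every proper prefix of $z$ belongs to $\mathtt{Min}(g_z)$;*
3. *$g_z$ agrees with $h$ on all other strings.*

*Proof.* Let $B_i$ be the prefix of $B$ of length $i$. The strings $r_i=\mathtt{Suff}^{k-1}(BB_i)$, for $0\le i<N$, are distinct. Take states $r_0,\dots,r_L$ and initial output $BB_1$. Every state writes $\lambda$ on $\ltimes$, and $r_0$ writes $B$ on every letter. For $1\le i\le L$, the state $r_i$ behaves as follows.

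* On a letter other than $z_i$, it writes $B_i^{-1}B$ and goes to $r_0$.
* On $z_i$ with $i<L$, it writes $(B_i^{-1}B)B_{i+1}$ and goes to $r_{i+1}$.
* On $z_i$ with $i=L$, it has no transition.

These destinations obey condition 1 of Definition 1. Every state is reachable and has a fork, so the machine is $k$-OSL by Lemma 1.

The only string reaching $r_i$, for $i\ge1$, is $z_1\cdots z_{i-1}$. That string is therefore minimal, and its output is $B^iB_i$. A first deviation from $z$ at position $i$ brings the output to $B^{i+1}$, and each later letter adds one $B$. □

The second construction stores one bit by writing one symbol behind schedule. A *skeleton* is a partial deterministic automaton with states $V$, start state $\iota$, alphabet $\Gamma$, and a set $P\subseteq V$ of *probes*. A *skeleton string* is a string on which it has a run. Put
$$\Sigma=\Gamma\cup\{e\},\qquad \Delta=V\cup\{\hat v\mid v\in V\}\cup\{\#\},$$
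where $e$, $\#$ and the symbols $\hat v$ are new.

**Definition 3.** *Let $M$ be a set of* marked *skeleton transitions. The transducer $\mathcal T_M$ has initial output $\iota$ and is the reachable part of the following machine.*

* *For each skeleton transition from $v$ to $r$ on $a$, it has $(\hat v,a,v\hat r)$. It also has $(v,a,\hat r)$ if that transition is marked, and $(v,a,\hat rr)$ if it is not.*
* *For each $v\in V$, it has $(v,\ltimes,\lambda)$, $(\hat v,\ltimes,v)$ and $(\hat v,e,\#)$.*
* *It has $(\#,\ltimes,\lambda)$, and $(v,e,\#)$ for each $v\in P$.*

If $w$ has the skeleton run $\iota,v_1,\dots,v_t$, put $\mathrm{tr}(w)=\iota\hat v_1v_1\cdots\hat v_tv_t$. Let $\mathrm{tr}^-(w)$ be this string without its last symbol. Call $w$ *late* if its run uses a marked transition.

**Lemma 5.** *$\mathcal T_M$ is a 2-OSL transducer. For each skeleton string $w$, its function $f_M$ satisfies $f_M(w)=\mathrm{tr}(w)$ and*
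$$f_M(we)=\begin{cases}\mathrm{tr}^-(w)\#&\text{if $w$ is late,}\\ \mathrm{tr}(w)\#&\text{if $w$ is not late and ends at a probe.}\end{cases}$$
*It is undefined elsewhere.*

*Proof.* The transitions on $\ltimes$ and $e$ form a fork at $\hat v$, and every other state writes $\lambda$ on $\ltimes$. So Lemma 1 applies. By induction on $|w|$, the output after reading $w$ is $\mathrm{tr}^-(w)$ if $w$ is late and $\mathrm{tr}(w)$ otherwise. The stated values follow. □

Lateness is thus visible only in examples that end in $e$. We use this to build two functions, each of which has a seed that avoids the evidence against the other.

**Lemma 6.** *For every $s\ge1$ there are 2-OSL functions $f$ and $g$ over $\Sigma=\{a,b,e\}$, each with $6s+4$ states, that have a common $(s,s+1)$-seed and differ at an input where both are defined.*

*Proof.* Put $d=s+1$. The skeleton has states $\iota$, $0,\dots,2s-1$ and $p_1,\dots,p_d$. Its only probe is $p_d$, and its transitions are
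$$\iota\xrightarrow{a}0,\qquad \iota\xrightarrow{b}s,\qquad i\xrightarrow{a}(i+1)\bmod 2s,\qquad s\xrightarrow{b}p_1\xrightarrow{b}\cdots\xrightarrow{b}p_d.$$
For $f$, mark only the $a$-transition from $2s-1$. For $g$, mark only the $a$-transition from $s-1$.

The string $a^{1+j}$ is late for $f$ iff $j\ge2s$, and late for $g$ iff $j\ge s$. For $ba^j$ the two thresholds are exchanged. Moving along the chain of $p$-states does not affect lateness. By Lemma 5, $f$ and $g$ are therefore both defined and different at $x^*=a^{1+s}b^de$. Moreover:

(A) The inputs of the pairs in $f\setminus g$ are $x^*$ and the strings $ba^je$ with $s\le j<2s$.

(B) Every input of a pair in $g\setminus f$ begins with $a$ and has length at least $s+2$.

Choose access strings as in the table. Here $0\le i<2s$, $1\le j\le d$ and $m=(s+i)\bmod 2s$. No access string exceeds the depth of its state by more than $s$.

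| Function | State | Access string | Depth |
|---|---|---|---|
| both | $\iota$ | $\lambda$ | $0$ |
| $f$ | $i$ | $a^{1+i}$ | $1+(i\bmod s)$ |
| $f$ | $\hat\imath$ | $a^{1+2s+i}$ | $1+s+i$ |
| $g$ | $m$ | $ba^i$ | $1+(i\bmod s)$ |
| $g$ | $\hat m$ | $ba^{2s+i}$ | $1+s+i$ |
| both | $p_j$ | $b^{1+j}$ | $1+j$ |
| both | $\hat p_j$ | $ba^{2s}b^j$ | $1+2s+j$ in $f$, and $1+s+j$ in $g$ |
| both | $\#$ | $b^{1+d}e$ | $s+2$ |

Let $S_f$ consist of all pairs of $f$ whose input is an access string of $f$ followed by at most $d$ letters. Define $S_g$ likewise. Every state has a transition on $\ltimes$, so these are $(s,d)$-seeds.

We check that $S_f\subseteq g$, using (A). The only access string of $f$ that is a prefix of $ba^je$, for $s\le j<2s$, is $\lambda$, and $|ba^je|>d$. The longest one that is a prefix of $x^*$ is $a^{1+s}$, which leaves $d+1$ letters. So none of these inputs occurs in $S_f$.

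No access string of $g$ begins with $a$, so (B) gives $S_g\subseteq f$. Hence $S_f\cup S_g$ is an $(s,d)$-seed for both functions. □

**Remark 1.** Take $s=1$ and delete the $p$-states. Then $f\setminus g$ and $g\setminus f$ are single pairs, with inputs $bae$ and $aae$. These are the minimal strings of $\#$ in the two machines. The intersection $f\cap g$ still contains a $(1,2)$-seed for each function, with $\#$ accessed by $aaae$ and by $baae$. So a learner can fail on one of them even when it is shown every example except one minimal string.

The pair for $s=1$ behaves like a Boolean variable, since exactly one of two transitions is marked. We now connect many such variables.

Let $\varphi$ be a 3-CNF formula, and let $\Lambda$ be the set of all literals over its variables. Take the skeleton with
$$V=\{\iota,o,p_1,p_2\}\cup\Lambda,\qquad\Gamma=\{a,b,c\}\cup\Lambda,\qquad P=\{p_2\}.$$
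For all $v\in\{\iota,o\}\cup\Lambda$ and $\ell\in\Lambda$, its transitions are
$$v\xrightarrow{\ell}\ell,\qquad v\xrightarrow{c}p_1\xrightarrow{c}p_2,\qquad\iota\xrightarrow{b}o,\qquad\ell\xrightarrow{a}\neg\ell.$$
For $A\subseteq\Lambda$, mark the $b$-transition and the $a$-transitions from the members of $A$. Write $\mathcal T_A$ and $f_A$ for the result. We identify a truth assignment with its set of true literals.

The *triggers* are the string $b$, the string $\ell aa$ for each literal $\ell$, and the string $\ell_1a\ell_2a\ell_3a$ for each clause $\ell_1\vee\ell_2\vee\ell_3$. Let $W$ consist of the skeleton strings of length at most 4 and the prefixes of triggers. A member of $W$ is *triggered* if it has a trigger as a prefix. The sample $S_\varphi$, which is computable in polynomial time, consists of

* $(w,\mathrm{tr}(w))$ for every $w\in W$;
* $(we,\mathrm{tr}^-(w)\#)$ for every triggered $w\in W$;
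* $(cce,\mathrm{tr}(cc)\#)$.

**Lemma 7.** *If the assignment $A$ satisfies $\varphi$, then $S_\varphi$ is a $(1,2)$-seed for $f_A$. Conversely, every 2-OSL function for which $S_\varphi$ is an $(\infty,2)$-seed is $f_A$ for some satisfying assignment $A$.*

*Proof.* Write $S=S_\varphi$. For every $A\subseteq\Lambda$, the states of $\mathcal T_A$ are
$$\iota,\ \ell,\ p_1,\ p_2,\ \hat o,\ \hat\ell,\ \hat p_1,\ \hat p_2,\ \#\qquad(\ell\in\Lambda),$$
and they are reached, respectively, by the shortest strings
$$\lambda,\ \ell,\ c,\ cc,\ b,\ b\ell,\ bc,\ bcc,\ be.\tag{1}$$

($\Rightarrow$) Let $A$ satisfy $\varphi$. Every trigger is late, so $S\subseteq f_A$. Use the access strings (1), except that a true literal $\ell$ is accessed by $(\neg\ell)a$. This string is not late, because $\neg\ell$ is false, and it is one symbol too long.

Every skeleton string extending an access string by at most two letters has length at most 4, so it lies in $W$. It remains to cover the strings $we$ that the seed requires. If $w$ begins with $b$, it is triggered. Otherwise $w$ is an access string of an unhatted state followed by at most one letter, and $w$ is late or ends at $p_2$. The only possibilities are $w=(\neg\ell)aa$ with $\ell$ true, and $w=cc$. In each case $we$ is an input of $S$.

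($\Leftarrow$) Let $S$ be an $(\infty,2)$-seed for a function with transducer $\mathcal T$ and access strings $w_q$. By the definition of $S$, for $w\in W$,
$$S^p(w)=\begin{cases}\mathrm{tr}^-(w)&\text{if $w$ is triggered,}\\ \mathrm{tr}(w)&\text{otherwise.}\end{cases}\tag{2}$$
Apply Lemma 3. The initial output is $\iota$. If $w_q$ ends in $e$, then $q=\#$. Otherwise $w_q\in W$ ends at some skeleton state $v$, and $q$ is $\hat v$ if $w_q$ is triggered and $v$ if it is not.

Extensions in $W$ of a triggered string are triggered. If $w$ is untriggered and $w\sigma$ is triggered, then $w\sigma$ is itself a trigger, so its last step is the $b$-transition or an $a$-transition. Let $A$ be the set of literals $\ell$ that are states of $\mathcal T$ and for which $w_\ell a$ is a trigger. Lemma 3 and (2) now show that every transition of $\mathcal T$ belongs to $\mathcal T_A$. Conversely, $S$ covers every one-symbol continuation in $\mathcal T_A$ of the strings (1), so its inputs use every transition of $\mathcal T_A$. Since $\mathcal T$ is defined on those inputs, $\mathcal T=\mathcal T_A$.

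As $S\subseteq f_A$, every trigger is late. Thus $A$ meets every clause and every pair $\{\ell,\neg\ell\}$.

Finally, let $\ell\in A$. Since $w_\ell a$ is a trigger, $w_\ell$ is either $(\neg\ell)a$ or the first five letters of a clause trigger. The second case is impossible, because $\ell$ has a transition on $c$ and $S$ would not cover $w_\ell c$. So $(\neg\ell)a$ reaches the unhatted state $\ell$, which means that $\neg\ell\notin A$. Hence $A$ is a satisfying assignment. □

## 6 Learning without minimal strings

### 6.1 Learning criteria

A *learner* knows $\Sigma$, $\Delta$ and $k$, and maps finite sets of pairs to descriptions of partial functions. Unless running time is mentioned, our lower bounds restrict neither its computation nor the form of its hypotheses.

On the first reading of CEH's suggestion, the learner must return $f$ on every $(s,d)$-seed for $f$. The second reading places no condition on the shape of the sample.

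**Definition 4.** *Let $X$ assign a finite set $X(f)\subseteq\Sigma^*$ to each $k$-OSL function $f$.*

1. *An $X$-sample for $f$ is a finite set of pairs in which every pair with input outside $X(f)$ belongs to $f$.*
2. *A sample $C\subseteq f$ with no input in $X(f)$ is $X$-characteristic for a learner if, on every $X$-sample for $f$ containing $C$, the hypothesis agrees with $f$ outside $X(f)$. Agreement includes being undefined at the same inputs.*
3. *$E(X)$ is the least $m$ such that, for some learner, every $k$-OSL function has an $X$-characteristic sample of at most $m$ pairs.*

The case $X=\emptyset$ gives ordinary characteristic samples. With $X=\mathtt{Min}$, the data on minimal strings may be absent or wrong. With $X=\Sigma^{<L}$, absent and wrong data amount to the same thing, since the learner can discard short inputs.

### 6.2 Learning algorithm

Algorithm 1 keeps the breadth-first order of OSLFIA but selects no access strings. It moves every example through the part of the transducer already built, and pools the examples that arrive at the same unfinished state. The parameter $L$ is $0$ unless short inputs are withheld.

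> **Algorithm 1.** Input: $S$, $k$, $L$.
>
> 1. Discard the pairs whose inputs are shorter than $L$.
> 2. Replace each pair $(\pi x,y)$, where $|\pi|=L$, by an *item* with state $\mathtt{Suff}^{k-1}(S^p(\pi))$, remaining input $x\ltimes$, and remaining output $S^p(\pi)^{-1}y$. Set $R=\emptyset$.
> 3. While items remain:
>    * (a) Group the items by their state $q$ and next input symbol $\sigma$. For each group, create the transition $(q,\sigma,u)$, where $u$ is the $\mathtt{lcp}$ of its remaining outputs.
>    * (b) Add the states of all items to $R$.
>    * (c) Move each item along the created transitions, consuming input and output, until its state is outside $R$. Delete it if it halts or if no transition matches.
> 4. Return the machine that reads a covered $\pi\in\Sigma^L$, writes $S^p(\pi)$, and then follows the created transitions from $\mathtt{Suff}^{k-1}(S^p(\pi))$.

### 6.3 Theoretical results

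Let $\|S\|=\sum_{(x,y)\in S}(|x|+|y|+1)$.

**Lemma 8.** *Algorithm 1 uses $O(k\|S\|)$ symbol comparisons and trie steps.*

*Proof.* Group with tries, and compute each $\mathtt{lcp}$ one column at a time. Steps 1 and 2 then meet the bound. In step 3(a), an item in a group with output $u$ costs $O(k+|u|)$. The same item consumes $\sigma$ and $u$ in step 3(c). Each move in 3(c) costs $O(k)$ plus the output it examines, which is then consumed or deleted. No symbol is consumed twice. □

Fix $f$ and $L$. The *level* of a state $q$ is the least $|x|$ such that some $\pi x$ with $|\pi|=L$ reaches $q$. For $L=0$ this is its depth. A string $\pi x$ reaching $q$ is *direct* if, for every proper prefix $x'$ of $x$, the string $\pi x'$ reaches a state of lower level than $q$. Every state of finite level has a direct string, obtained by minimizing $|x|$.

**Lemma 9.** *Suppose that a sample $S$ for a $k$-OSL function $f$ pins*

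1. *every $\pi\in\Sigma^L$ that reaches a state, and*
2. *for each transition $(q,\sigma,u)$ from a state of finite level, some $w\sigma$ with $w$ a direct string reaching $q$.*

*Then the result of Algorithm 1 agrees with $f$ on all strings of length at least $L$.*

*Proof.* Consider runs of the target only from position $L$ onward. We claim that the following hold at the start of round $t=0,1,\dots$

* $R$ is the set of states of level less than $t$.
* The created transitions are exactly the target's transitions from $R$.
* The items correspond to the pairs whose runs visit a state outside $R$. Each stands at its first such visit, with the correct remaining output.

For $t=0$, this follows from assumption 1 and Lemma 2.

Assume it for $t$. Every item then stands at a state of level exactly $t$, and every group corresponds to a transition of the target. Conversely, let $(q,\sigma,u)$ be a transition from a state of level $t$, and take $w$ from assumption 2. Since $w$ is direct, the pairs covering $w\sigma$ stand at $q$ just after $w$. So they belong to the group for $(q,\sigma)$. By Lemma 2, their remaining outputs have $\mathtt{lcp}$ equal to $u$. Every other remaining output in the group begins with $u$. Step 3(a) therefore creates exactly this transition.

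Every state has a transition, so step 3(b) adds all states of level $t$. Step 3(c) restores the third assertion. If no items remain at round $t$, there is no state of level $t$, and hence none of greater finite level. □

**Theorem 1.** *Let $s\ge0$, $d\ge2$ and $k\ge2$ be integers.*

1. *If $d\ge s+2$, Algorithm 1 with $L=0$ identifies every $k$-OSL function from each of its $(s,d)$-seeds. It need not know $s$ or $d$.*
2. *If $d\le s+1$, there are two partial $k$-OSL functions, over three input letters and $O(s)$ output letters, that share an $(s,d)$-seed and differ where both are defined. Hence no learner can always return even an extension of the target. Two output letters suffice if $k\ge2+\log_2(6s+4)$.*

*Proof.* (1) We check the assumptions of Lemma 9. The seed pins $\lambda$. Let $q$ have depth $t$, and write a shortest string reaching $q$ as $xy$ with $|y|=\min(s,t)$. Let $x$ reach $p$. If $t\le s$, then $w_p=\lambda$. Otherwise $p$ has depth $t-s$. In both cases $|w_p|\le t$.

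The string $w=w_py$ reaches $q$, and it is direct. Indeed, a proper prefix of $w_p$ has length less than $t$. If $y'$ is a proper prefix of $y$, then $w_py'$ reaches the same state as $xy'$, which also has length less than $t$. Since $|y|+2\le d$, the seed pins $w\sigma$ for every transition from $q$ on $\sigma$.

(2) Here $s\ge1$, and an $(s,s+1)$-seed is also an $(s,d)$-seed. Lemma 6 gives the result for $k=2$. For larger $k$, replace the output symbols by distinct blocks of length $k-1$, such that the block for $\#$ begins with a symbol that begins no other block. This preserves the transition graph and the forks, and therefore the seeds. Repeating each symbol $k-1$ times is one such code. A binary code exists under the stated bound on $k$. □

The two functions in Lemma 6 have different domains, and this is necessary.

**Theorem 2.** *Given a deterministic acceptor for the domain, every $k$-OSL function can be identified in polynomial time from each of its $(\infty,2)$-seeds. In particular, this holds for the total $k$-OSL functions.*

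*Proof.* Let $D$ be the domain. Call a covered string $w$ *complete* if $S$ covers every $w\sigma$ that is a prefix of a member of $D\ltimes$. This can be tested in polynomial time, and complete strings are pinned.

Take initial output $S^p(\lambda)$. Whenever $w$ and $w\sigma$ are complete, create
$$\big(\mathtt{Suff}^{k-1}(S^p(w)),\ \sigma,\ S^p(w)^{-1}S^p(w\sigma)\big).$$
By Lemma 2, each created transition belongs to the target. All of the target's transitions are created, because each $w_q$ and its one-symbol continuations are complete. □

One might hope that ambiguity is the only obstacle when the domain is unknown. There is also a computational one.

**Theorem 3.** *Let the alphabets be part of the input.*

1. *It is NP-hard to decide whether a set of pairs is a $(1,2)$-seed for some 2-OSL function.*
2. *Unless NP = RP, no polynomial-time algorithm computes $f(x)$ from a $(1,2)$-seed for a 2-OSL function $f$ and a string $x$ in its domain. This holds even under the promise that the sample is an $(\infty,2)$-seed for no other 2-OSL function.*

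*Proof.* Part 1 is immediate from Lemma 7.

For part 2, let $\varphi$ have exactly one satisfying assignment $A$. By Lemma 7, $S_\varphi$ meets the promise with $f=f_A$. By Lemma 5, $f_A(\ell acce)$ is defined for every literal $\ell$, and it equals $\mathrm{tr}^-(\ell acc)\#$ iff $\ell\in A$. The supposed algorithm would therefore find $A$. A polynomial-time algorithm that finds the satisfying assignment of every uniquely satisfiable 3-CNF formula implies NP = RP (Valiant and Vazirani, 1986). □

We turn to the second reading, on which the sample may be redesigned freely.

**Theorem 4.** *Let $|\Sigma|,|\Delta|,k\ge2$, $N=|\Delta|^{k-1}$ and $1\le L<N$. For the class of all $k$-OSL functions, partial ones included, $E(\emptyset)=O(|\Sigma|N)$, whereas*
$$|\Sigma|^L\ \le\ E(\Sigma^{<L})\ \le\ 2|\Sigma|^L+O(|\Sigma|N),$$
$$|\Sigma|^{N-1}\ \le\ E(\mathtt{Min})\ \le\ 3|\Sigma|^{2N}+O(|\Sigma|N).$$
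*For every learner of the class, the lower bounds hold at the one-state total function $h$, whose transducer has size $O(|\Sigma|N)$.*

*Proof.* For the lower bounds, take either $X=\Sigma^{<L}$, or $X=\mathtt{Min}$ with $L=N-1$. In both cases, $X(g_z)$ contains every proper prefix of $z$, for each $z\in\Sigma^L$ (Lemma 4). Fix a learner for which every $k$-OSL function has an $X$-characteristic sample.

Suppose that such a sample $C$ for $h$ has fewer than $|\Sigma|^L$ pairs. Then some $z\in\Sigma^L$ is a prefix of none of its inputs. Let $C'$ be $X$-characteristic for $g_z$. No input of $C'$ is a proper prefix of $z$, so $C'\subseteq h$. Each pair of $C$ either belongs to $g_z$ or has a proper prefix of $z$ as its input. Hence $C\cup C'$ is an $X$-sample for both $h$ and $g_z$.

Choose $x$ so that $zx$ lies outside the finite set $X(h)\cup X(g_z)$. The hypothesis on $C\cup C'$ must be defined at $zx$ to agree with $h$, and undefined there to agree with $g_z$. This is a contradiction.

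For the upper bounds, a $k$-OSL transducer has fewer than $2N$ states, and so has $O(|\Sigma|N)$ transitions. For any $L\ge0$, the assumptions of Lemma 9 can be met with two pairs for each $\pi\in\Sigma^L$ and two for each transition. All of these pairs have inputs of length at least $L$. This proves the bounds for $\emptyset$ and $\Sigma^{<L}$.

Every minimal string is shorter than $2N$. For $\mathtt{Min}$, run Algorithm 1 with $L=2N$ and memorize the pairs with shorter inputs, resolving conflicts arbitrarily. Add to the characteristic sample every pair of $f$ whose input is non-minimal and shorter than $2N$. There are fewer than $|\Sigma|^{2N}$ of these, and the memorized table then agrees with $f$ on all short non-minimal strings. □

We close the section by comparing these bounds with CEH's. They treat $\Sigma$, $\Delta$ and $k$ as constants, but their seeds remain polynomial in the size of the transducer when these parameters vary. Theorem 4 shows that this property is lost when minimal strings cannot be trusted. With two input letters and $k=2$, a target of size $O(|\Delta|)$ then requires $2^{|\Delta|-1}$ examples. Theorem 1 with $s=1$ and $k=2$ uses fixed alphabets, so it applies under CEH's own convention.

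## 7 Phonology

Both relaxations have a linguistic motivation. Many languages impose a minimum size on words, so the shortest access strings need not occur as words. Short, frequent forms may also be irregular. Theorem 4 models these two situations, and its proof uses at most $L$ irregular forms to force $|\Sigma|^L$ examples.

The constructions are not proposed as phonological processes. They depend on predictable output material that can be written early or late. They show that output locality alone does not guarantee efficient learning under these conditions. Theorem 2 identifies one useful further assumption: a learner that knows the set of possible underlying forms can use access strings of any length.

## 8 Future Work

The exponential bound uses partial functions and requires the learner to identify their domains. We have not determined the corresponding cost for the class of total functions. Nor does the bound for $\mathtt{Min}$ cover the case in which minimal strings may be absent but are never wrong. It would also be useful to find phonologically motivated restrictions on output timing under which arbitrary access strings suffice without knowledge of the domain.

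## 9 Conclusion

For OSL functions with a known domain, the minimality of access strings can be dropped, as CEH expected. For the full class, each symbol of excess length must be paid for with one symbol of continuation. A single unpaid symbol already allows ambiguity and, over unbounded alphabets, computational hardness. If the data on minimal strings cannot be trusted, the number of examples needed to identify partial functions rises from linear to exponential in the number of available states.
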